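\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\poly}{\operatorname{poly}}
\title{The Minimax Regret of Recommending Slates to Multiple Hidden Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A learner shows $k$ of $K$ items to each of $T$ anonymous users and observes only whether something was clicked. An item may fill more than one position. Suppose the users come from $r$ unknown populations, in an order chosen by an adversary. We give an algorithm with regret $\tilde O(\poly(r,k)K^{1/3}T^{2/3})$ against the best slate itself. There is no $1-1/e$ factor and no separation, incoherence or conditioning assumption. The bound extends to arbitrary users, with an additive term that measures their distance from rank $r$. For fixed $k$ and $r>2k$, we show that the minimax regret is $\min\{T,K^{1/3}T^{2/3},K^{k/2}\sqrt T\}$ up to logarithms, for both random and adversarial arrivals. If arrivals are random and no population is rare, the long-horizon rate falls to $K^{3/2}\sqrt T$ for every $k\ge3$, and this is also tight.
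\end{abstract}

\section{Introduction}
We study how to recommend a slate of items to users whose tastes differ and whose identities are hidden. The only feedback is one bit, which says whether the user liked anything on the slate. Bhargava, Ganti and Nowak~\cite{BGN} introduced this problem for pairs of items and $r$ populations. They observed that the no-click probabilities form a positive semidefinite matrix of rank at most $r$, and they used its diagonal entries to complete it adaptively. Their bounds for noisy feedback depend on the conditioning of the matrix and do not concern regret. They left larger slates open.

For example, consider a page with $k$ advertising slots. A good slate serves several populations at once, so choosing one is a maximum coverage problem. The operator can treat each slate as a separate arm, which takes about $K^k$ visitors. It can instead learn greedily, which guarantees only a $1-1/e$ fraction of the optimal clicks. We determine how much a small number of populations helps. Our contributions are the following.
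\begin{enumerate}
\item We obtain regret $\tilde O(k^6r^4K^{1/3}T^{2/3})$ against the best slate, even when an adaptive adversary picks the population of each user (Theorem~\ref{thm:main}). The number of users needed to approach the optimum is thus nearly linear in $K$ and polynomial in $r$ and $k$. The theorem applies to every sequence of users, with an extra term that vanishes for $r$ populations.
\item We prove a matching lower bound in $K$ and $T$ at every horizon (Corollary~\ref{cor:minimax}). For the pair model of~\cite{BGN} with fixed $r\ge5$, the minimax regret is $\tilde\Theta(\min\{T,K^{1/3}T^{2/3},K\sqrt T\})$. So low rank helps until $T\approx K^4$ and does not help afterwards.
\item When arrivals are random and the population shares are bounded below, we obtain regret $\tilde O(\poly(r,k)K^{3/2}\sqrt T)$ (Theorem~\ref{thm:balanced}). The exponent $3/2$ is optimal for every $k\ge3$. Interactions among three items may have to be searched exhaustively, while those among four or more can be ruled out cheaply.
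\end{enumerate}
The main idea is to bound the loss of each slate from above by a polynomial that involves only $K\poly(r,k,\log T)$ test slates. This bound is valid for every possible user. Its slack is controlled by a sum of squares, which the learner can measure by showing an item twice and can minimize online.

\textbf{Notation.} A \emph{slate} is a multiset of at most $k$ items from $[K]$, and $+$ denotes multiset union. A \emph{word} is a nonempty ordered slate. Throughout, $k\ge2$ and $n=\lfloor k/2\rfloor$. We write $X^S=\prod_{i\in S}X_i$ for a monomial in the variables $X_1,\dots,X_K$, and $v^S$ for its value at $v\in[0,1]^K$. For a polynomial $f$, $f[S]$ is the coefficient of $X^S$, and $\|f\|_1=\sum_S|f[S]|$. This norm is submultiplicative and bounds $|f|$ on $[0,1]^K$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in all the parameters.

\section{Related Work}
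The model and the use of diagonal entries to detect a missing direction come from~\cite{BGN}. Later work on low-rank bandits assumes that the best entry lies at vertices of a simplex of factors~\cite{Kveton}, or gives bounds that depend on incoherence and singular values~\cite{SJP,Jedra}. In the latent bandits of Kwon et al.~\cite{Kwon}, the learner sees each of a user's $k$ responses. Their sample complexity is polynomial in $K$ but exponential in $\min\{r,k\}$.

Radlinski, Kleinberg and Joachims~\cite{RKJ} and Streeter and Golovin~\cite{SG} allow arbitrary users and compete with $1-1/e$ times the optimum. The latter obtain a rate of order $T^{2/3}$ when only the value of the whole slate is observed. For general submodular rewards and a greedy benchmark, Tajdini, Jain and Jamieson~\cite{TJJ} find rates that interpolate between $K^{1/3}T^{2/3}$ and $(\binom KkT)^{1/2}$. Our rates have a similar shape, but our benchmark is the exact optimum and our hard instances have only $2k+1$ populations. The lower bounds use the familiar conflict between informative and rewarding actions, as in~\cite{HLW}.

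Several of our tools are borrowed. Forced exploration on a spanning set of actions appears in Awerbuch and Kleinberg~\cite{AK}. Enlarging a basis by the prefixes of a counterexample comes from automata learning~\cite{Angluin,BBBKV}. Pointwise polynomial upper bounds are standard in pseudorandomness~\cite{Bazzi}. Lemma~\ref{lem:pigeon} is the pigeonhole argument behind Siegel's lemma.

\section{Models for the slate problem}
A user is a vector $v\in[0,1]^K$, where $v(i)$ is the probability of \emph{not} clicking item $i$. Clicks in different positions are independent given the user. Each round $t=1,\dots,T$ proceeds as follows.
\begin{enumerate}
\item Nature chooses a user $v_t$ and keeps it hidden.
\item The learner chooses a slate $S_t$.
\item The learner observes a loss $y_t\sim\operatorname{Bern}(v_t^{S_t})$, which equals $1$ if nothing was clicked.
\end{enumerate}
In the \emph{adversarial model}, $v_t$ may depend arbitrarily on earlier rounds, and the regret is
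\[
R_T=\sum_{t=1}^Tv_t^{S_t}-\min_S\sum_{t=1}^Tv_t^S .
\]
The minimum is attained by a slate of size exactly $k$. We say that there are $r$ populations if every $v_t$ lies in an unknown set $\{c_1,\dots,c_r\}$.

In the \emph{stochastic model}, the users are independent and $v_t=c_z$ with unknown probability $p_z$. Put $L(f)=\sum_zp_zf(c_z)$ and $L(S)=L(X^S)$. Here we measure
\[
\bar R_T=\E\sum_tL(S_t)-T\min_SL(S)\le\E R_T .
\]

As in~\cite{BGN}, an item can be repeated. If users are $0/1$ vectors, as in online maximum coverage, repeats have no effect and can be deleted. For general users they cannot be dispensed with (Proposition~\ref{prop:norepeat}). When $k=2$ our algorithms play only pairs, so they run in exactly the model of~\cite{BGN}.

\section{Low rank structure of slates}
For a slate $S$ let $x_S=(v_1^S,\dots,v_T^S)\in\R^T$. We measure the distance of the users from rank $r$ by
\[
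W_r=\min_{\dim V\le r}\ \max_{1\le|S|\le n}\operatorname{dist}(x_S,V)^2,
\]
where $V$ ranges over subspaces of $\R^T$ and the distance is Euclidean. All proofs are in the appendices.

\begin{proposition}\label{prop:width}
(i) For any $c_1,\dots,c_r\in[0,1]^K$, we have $W_r\le\sum_t\min\{1,n^2\min_z\|v_t-c_z\|_\infty^2\}$. In particular, $W_r=0$ for $r$ populations.
(ii) If all users are convex combinations of $s$ fixed vectors, then $W_r=0$ for $r=\binom{n+s-1}{s-1}$.
(iii) If $k=2$, then $W_r=0$ whenever $\sum_tv_tv_t^\top$ has rank at most $r$.
\end{proposition}

We use low rank only through the next lemma. It gives bounded coefficients however ill-conditioned the vectors are.

\begin{lemma}\label{lem:pigeon}
Let $\tau\ge1$ and $m=\lceil3r\log_2(4r\tau)\rceil$. Let $x_1,\dots,x_m$ be vectors of Euclidean norm at most $\sqrt\tau$, each within distance $\sqrt W$ of a common subspace of dimension at most $r$. Then some $x_j$ is within distance $1+m\sqrt W$ of a combination of $x_1,\dots,x_{j-1}$ with coefficients in $\{-1,0,1\}$.
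\end{lemma}

Given $m$, set
\begin{equation}\label{eq:par}
J=nm,\qquad\beta=k^2m,\qquad M=3K\beta^3,\qquad A_0=2km^2,\qquad A=3k^4m^3 .
\end{equation}
A \emph{library} $\cB$ is a set of fewer than $\beta$ slates, each of size between $1$ and $n$. Let $\cP_j$ be the convex hull of $0$ and the polynomials $\pm mX^b$ with $b\in\cB$ and $|b|=j$.

The \emph{test set} $\cE$ consists of the nonempty slates, of even size or of size $k$, that are sums of at most three library slates and at most two copies of one item. Library slates may be repeated in such a sum. Thus $1\le|\cE|\le M$. A polynomial is \emph{testable} if all its monomials are indexed by $\cE$.

A \emph{chain} for a word $w=(i_1,\dots,i_\ell)$ with $\ell\le n$ is a sequence $P_0=1$, $P_1\in\cP_1$, \dots, $P_\ell\in\cP_\ell$. One should think of $P_j$ as an approximation to $X_{i_1}\cdots X_{i_j}$. The \emph{defects} and the \emph{energy} of the chain are
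\[
D_j=X_{i_j}P_{j-1}-P_j,\qquad E_w=\sum_{j=1}^\ell D_j^2 .
\]
The energy is testable, and $\|E_w\|_1\le4nm^2\le A_0$. When $k=2$ and $P_1$ is the least-squares fit, $L(E_w)$ is the Schur complement underlying the column test of~\cite{BGN}.

Suppose that every word of length at most $n$ has been given a chain. A word $S=(i_1,\dots,i_k)$ has $k$ \emph{windows}
\[
w_a=(i_{a+1},\dots,i_{\min\{a+n,k\}}),\qquad0\le a<k .
\]
Let $H_S=\sum_aE_{w_a}$ be their total energy.

\begin{lemma}\label{lem:expand}
For every word $S$ of length $k$ and every integer $q\ge1$, there is a polynomial $F_{S,q}$ with the following properties.
\begin{enumerate}
\item[(i)] $|v^S-F_{S,q}(v)|\le mk^{q+1}H_S(v)^{(q+1)/2}$ for all $v\in[0,1]^K$.
\item[(ii)] Both $F_{S,1}$ and $U_S:=F_{S,1}+mk^2H_S$ are testable, have norm at most $A$, and can be computed from the chains in time $\poly(k,m)$.
\item[(iii)] Each monomial of $F_{S,3}$ is indexed by a sum of at most five library slates and at most three items.
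\end{enumerate}
\end{lemma}
Whatever the library and the chains are, part (i) gives
\begin{equation}\label{eq:sandwich}
v^S\le U_S(v)\le v^S+2mk^2H_S(v)\qquad\text{for all }v\in[0,1]^K .
\end{equation}

\section{Algorithm for the adversarial model}
Let $m=\lceil3r\log_2(4rT)\rceil$. With the parameters~\eqref{eq:par}, set
\[
\Lambda=\log\frac{4k^2\beta K^kT}{\delta},\qquad
\gamma=\Big(\frac{A^2J^2M\Lambda}{T}\Big)^{1/3},\qquad
\xi=\sqrt{\frac{MT\Lambda}{\gamma}} .
\]
Then $\gamma T=AJ\xi$. If $\gamma>1$, the theorem below holds for any learner. We therefore assume $\gamma\le1$, which gives $1\le\xi\le T$.

In each round, with probability $\gamma$, the algorithm explores by playing a uniformly random member of $\cE$. For a testable polynomial $f$ chosen before round $t$,
\[
\hat f^{\,t}=\mathbf 1\{\text{round $t$ explores}\}\,\frac{|\cE|}{\gamma}\,f[S_t]\,y_t
\]
is an unbiased estimate of $f(v_t)$.

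We write $\mathrm{Hedge}(a)$ for the following form of exponential weights. Before each round $t$, every expert $x$ in a finite set is assigned a testable polynomial $f_{t,x}$ of norm at most $a$. The distribution in round $t$ is
\[
q_t(x)\propto\exp\Big(-\frac{\Lambda}{a\xi}\sum_{s<t}\hat f_{s,x}^{\,s}\Big),
\]
where the sum begins at the most recent restart.

One copy of Hedge chooses slates, using the upper bounds $U_S$ as losses. Other copies adjust the chains so as to keep their energies small. If some energy nevertheless becomes large, the library is enlarged.

\begin{algorithm}[ht]
\caption{Slate selection with polynomial upper bounds}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $K,k,r,T,\delta$.
\STATE Set $\cB\gets\emptyset$ and the threshold $B\gets A_0\xi$.
\FOR{each epoch, until $T$ rounds have been played}
\STATE Restart a master copy of $\mathrm{Hedge}(A)$ whose experts are the words of length $k$.
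\STATE For each word $w$ of length at most $n$ and each $1\le j\le|w|$, restart a copy $(w,j)$ of $\mathrm{Hedge}(8m^2)$. Its experts are $0$ and $\pm mX^b$ for $b\in\cB$ with $|b|=j$.
\REPEAT
\STATE Form the chain of each $w=(i_1,\dots,i_\ell)$ by taking $P_j$ to be the mean expert of copy $(w,j)$.
\STATE Assign $2Q\,(X_{i_{j+1}}D_{j+1}-D_j)$ to expert $Q$ of copy $(w,j)$, omitting the first term if $j=\ell$.
\STATE Assign $U_S$, computed from the current chains, to expert $S$ of the master.
\STATE With probability $\gamma$, explore. Otherwise play a word drawn from the master. Update all copies.
\UNTIL{for some $w$, the estimates of its energies in this epoch sum to more than $B$}
\STATE If this was the $J$th epoch with threshold $B$, double $B$ and empty $\cB$. Otherwise add all nonempty prefixes of one such $w$ to $\cB$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The library never has more than $n(J-1)<\beta$ members. The polynomials in line~7 are testable and have norm at most $2m\cdot4m$. Hence the algorithm is well defined.

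\begin{theorem}\label{thm:main}
For every $r\ge1$ and every adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
R_T=O(\gamma T+AJW_r)=\tilde O\big(k^6r^4K^{1/3}T^{2/3}+k^5r^4W_r\big).
\]
Each round takes $K^k\poly(r,k,\log T)$ arithmetic operations.
\end{theorem}

The algorithm does not need to know $W_r$. By Proposition~\ref{prop:width}, it tolerates outliers, and variation within a population enters only quadratically. Its running time is polynomial for each fixed $k$. Time polynomial in $k$ as well would imply $\mathrm{NP}\subseteq\mathrm{BPP}$, since one could take the $r$ elements of a maximum coverage instance as equally likely populations.

\subsection{Regret of the algorithm}
The analysis has two steps. The first controls estimation within an epoch.

\begin{lemma}\label{lem:hedge}
Condition on the history at the start of an epoch. The following bounds hold simultaneously for all initial segments $I$ of that epoch.
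\begin{enumerate}
\item[(i)] Let $f_t$ be testable polynomials of norm at most $a$, each chosen before its round. With probability at least $1-2e^{-\Lambda}$,
\[
\Big|\sum_{t\in I}\big(\hat f_t^{\,t}-f_t(v_t)\big)\Big|\le3a\xi .
\]
\item[(ii)] For $\mathrm{Hedge}(a)$ with $N\le e^\Lambda$ experts, with probability at least $1-(2N+3)e^{-\Lambda}$,
\[
\sum_{t\in I}\sum_xq_t(x)f_{t,x}(v_t)\le\min_x\sum_{t\in I}f_{t,x}(v_t)+10a\xi .
\]
\end{enumerate}
\end{lemma}

Let $\mathcal G$ be the event that, in every epoch, (i) holds for the energies of every word and (ii) holds for every copy of Hedge. The second step shows that the threshold stops growing.

\begin{lemma}\label{lem:epochs}
On $\mathcal G$, the thresholds of all the epochs sum to at most $100JA_0(\xi+W_r)$.
\end{lemma}

\section{Algorithms for the stochastic model}
With random arrivals, good chains can be found once and then kept.

\begin{lemma}\label{lem:offline}
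Let $\eta\in(0,1]$ and $m=\lceil3r\log_2(4r/\eta)\rceil$, and use the parameters~\eqref{eq:par}. With $\tilde O(\poly(r,k)K/\eta^2)$ trials, one can find a library, chains for all words of length at most $n$, and estimates $\hat L$ with the following property. With probability at least $1-\delta$, we have $L(E_w)\le3A_0\eta$ for all $w$, and $|\hat L(e)-L(e)|\le\eta$ for all $e\in\cE$.
\end{lemma}

A by-product is a guarantee for the identification problem of~\cite{BGN} at every slate size.

\begin{corollary}\label{cor:pac}
An $\epsilon$-optimal slate can be found with probability at least $1-\delta$ from $\tilde O(\poly(r,k)K/\epsilon^2)$ trials.
\end{corollary}

If no population is rare, a small mean energy forces a small energy for every population. The error of $F_{S,3}$ is then of order $\eta^2$, which is small enough to allow $\sqrt T$ regret. The algorithm applies Lemma~\ref{lem:offline} and then runs a linear bandit whose features are the coefficients of $F_{S,3}$.

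\begin{theorem}\label{thm:balanced}
Suppose there are at most $r$ populations, each with share at least a known $p>0$. There is an algorithm with
\[
\bar R_T=\tilde O\Big(\poly(r,k)\big(K^{3/2}+K^{5/4}p^{-1/2}\big)\sqrt T\Big).
\]
\end{theorem}
The populations here may be arbitrarily close to each other or linearly dependent.

\section{Lower bounds}
\begin{theorem}\label{thm:lower}
Let $2\le d\le k$, and suppose $g=\lfloor(K-1)/d\rfloor\ge2$. Fix any algorithm and any $T$.
\begin{enumerate}
\item[(i)] Some stochastic instance with at most $2d+1$ populations has
\[
\bar R_T\ge ck^{-2}\min\{T,\ g^{1/3}T^{2/3},\ g^{d/2}\sqrt T\},
\]
where $c>0$ is an absolute constant.
\item[(ii)] Some stochastic instance with at most $2^{d-1}+d+1$ populations, each with share at least $2^{-d-4}/k$, has
\[
\bar R_T\ge c_k\min\{T,\ g^{d/(d+4)}T^{4/(d+4)},\ g^{d/2}\sqrt T\},
\]
where $c_k>0$ depends only on $k$.
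\end{enumerate}
\end{theorem}

Running Exp3.P~\cite{Auer} on all slates of size $k$ gives regret $\tilde O(\sqrt{kK^kT})$. Together with Theorems~\ref{thm:main} and~\ref{thm:balanced}, this supplies the upper bounds in the next corollary. The lower bounds are part (i) with $d=k$ and part (ii) with $d=2,3$.

\begin{corollary}\label{cor:minimax}
Let $K\ge2k+1$.
\begin{enumerate}
\item[(i)] Fix $k\ge2$ and $r\ge2k+1$. With at most $r$ populations, the minimax expected regret in both models is
\[
\tilde\Theta\big(\min\{T,\ K^{1/3}T^{2/3},\ K^{k/2}\sqrt T\}\big).
\]
\item[(ii)] Fix $k\ge3$, $r\ge8$ and $0<p\le1/(128k)$. In the stochastic model with at most $r$ populations and shares at least $p$, the minimax regret is $\tilde\Theta(K^{1/3}T^{2/3})$ for $K\le T\le K^4$, and $\tilde\Theta(K^{3/2}\sqrt T)$ for $T\ge K^{15}$.
\end{enumerate}
\end{corollary}

Finally, Theorem~\ref{thm:main} fails if repeats are forbidden.

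\begin{proposition}\label{prop:norepeat}
Let $g=\lfloor(K-1)/2\rfloor\ge2$ and $T\le g^2/(2k^2)$. Any algorithm whose slates consist of distinct items has $\bar R_T\ge T/(256k)$ on some instance with five populations.
\end{proposition}

\section{Conclusions}
With few populations, a learner can compete with the best slate from one bit per user, even under adversarial arrivals. The resulting dependence on $K$ and $T$ is optimal. We have not determined the best exponents of $r$ and $k$. For $k\ge3$ and shares bounded below, our bounds also do not match in the range $K^4<T<K^{15}$. There the lower bound is $K\sqrt T$ up to $T=K^8$ and $K^{3/7}T^{4/7}$ afterwards, and we do not know whether it can be attained.

\appendix
\section{Preliminaries}
Besides the Azuma--Hoeffding and Pinsker inequalities, we use three published results.

\textbf{Freedman's inequality~\cite{Freedman}.} Consider a martingale that starts at $0$, has increments bounded by $b$ in absolute value, and has total conditional variance at most $V$. With probability at least $1-2e^{-\Lambda}$, its absolute value never exceeds $\sqrt{2V\Lambda}+\frac23b\Lambda$.

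\textbf{Exponential weights~\cite{Auer}.} Let $q_t(x)\propto\exp(-\lambda\sum_{s<t}l_s(x))$ on $N$ experts, where $\lambda|l_t(x)|\le1$. For every expert $x$ and every initial segment of rounds,
\[
\sum_t\langle q_t,l_t\rangle-\sum_tl_t(x)\le\frac{\log N}{\lambda}+\lambda\sum_t\langle q_t,l_t^2\rangle .
\]
This is the usual potential argument, using $e^{-u}\le1-u+u^2$ for $|u|\le1$.

\textbf{Misspecified linear bandits~\cite[Section 5]{LSW}.} Consider $N$ stochastic arms with rewards in $[0,1]$ and known features in $\R^D$. Suppose all the means are within $\zeta$ of one linear function of the features. Then phased elimination has expected regret $O(\sqrt{DT\log(NT)}+\zeta T\sqrt D\log T)$.

\section{Proofs of the structural results}
\begin{proof}[Proof of Proposition~\ref{prop:width}]
For (i), group the rounds by the nearest $c_z$, and let $V$ consist of the vectors that are constant on each group. Then use $|v^S-c^S|\le\min\{1,n\|v-c\|_\infty\}$ for $|S|\le n$. For (ii), $v_t^S$ is a polynomial of degree at most $n$ in $s-1$ of the mixing coefficients of $v_t$. For (iii), $\sum_tv_tv_t^\top$ is the Gram matrix of the vectors $x_{\{i\}}$.
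\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pigeon}]
Project the vectors onto the subspace and fix an orthonormal basis of it. The $2^m$ subset sums of the projections have all their coordinates in $[-m\sqrt\tau,m\sqrt\tau]$. This box is covered by at most $(m\sqrt u+1)^r$ cubes of side $r^{-1/2}$, where $u=4r\tau\ge4$. Since $m\le u\log_2u\le u^2$, the number of cubes is less than $u^{3r}\le2^m$.

Hence two different subsets have sums at distance at most $1$. Subtracting them gives a nonzero $\sigma\in\{-1,0,1\}^m$ with $\|\sum_j\sigma_jx_j\|\le1+m\sqrt W$. Take the largest $j$ with $\sigma_j\ne0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Let $Y_a=X_{i_{a+1}}\cdots X_{i_k}$, so that $Y_0=X^S$ and $Y_k=1$. Let window $w_a$ have length $\ell_a$, chain $(P^a_j)$ and defects $(D^a_j)$. Since $D^a_jY_{a+j}=P^a_{j-1}Y_{a+j-1}-P^a_jY_{a+j}$, summing over $j$ gives
\begin{equation}\label{eq:tele}
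Y_a=P^a_{\ell_a}Y_{a+\ell_a}+\sum_{j=1}^{\ell_a}D^a_jY_{a+j}.
\end{equation}

Expand $Y_0$ by applying~\eqref{eq:tele} repeatedly. Each term corresponds to a path starting at position $0$. From position $a$, a \emph{$P$-step} moves to $a+\ell_a$ and contributes the factor $P^a_{\ell_a}$. A \emph{$D$-step} moves to some $a+j$ and contributes $D^a_j$. Stop a path when it reaches $k$ or has made $q+1$ $D$-steps. Its term is the product of its factors and $Y_a$, where $a$ is its last position. These terms sum to $X^S$. Define $F_{S,q}$ as the sum over the paths with at most $q$ $D$-steps. All of those paths end at $k$.

A path is determined by the set of positions at which its $D$-steps end. Indeed, from $a$ it must take a $D$-step if the next such position is at most $a+\ell_a$, and it must take a $P$-step otherwise. So at most $\binom kj$ paths have exactly $j$ $D$-steps.

A $P$-step either advances by $n$ or ends at $k$, and $k\le2n+1$. Therefore:
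\begin{itemize}
\item every path has at most three $P$-steps;
\item a path with a $D$-step has at most two $P$-steps;
\item a path with $q+1\ge2$ $D$-steps has at most one $P$-step, because it ends with a $D$-step and so each of its $P$-steps advances by $n$.
\end{itemize}

On $[0,1]^K$ we have $|P^a_{\ell_a}|\le m$, $|Y_a|\le1$ and $|D^a_j|\le\sqrt{H_S}$. Each of the at most $k^{q+1}$ terms omitted from $F_{S,q}$ is thus bounded by $mH_S^{(q+1)/2}$. This proves (i).

Each $F_{S,q}$ is homogeneous of degree $k$. A $P$-step contributes one library slate to a monomial. A $D$-step contributes at most one library slate and at most one item. The step counts above then give (iii) and show that $F_{S,1}$ is testable. So is $H_S$.

Finally, $\|D^a_j\|_1\le2m$. Hence $\|F_{S,1}\|_1\le(2k+1)m^3$ and
\[
\|U_S\|_1\le(2k+1)m^3+mk^3A_0\le A .
\]
Both polynomials are sums of $O(k^2)$ products of at most three factors, each factor having at most $2\beta$ terms. This proves (ii).
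\end{proof}

\section{Regret in the adversarial model: Proof of Theorem~\ref{thm:main}}
Write $\E_t$ for expectation given the earlier rounds and $v_t$.

\begin{proof}[Proof of Lemma~\ref{lem:hedge}]
Set all the polynomials to zero after the epoch ends. They are still chosen before their rounds.

(i) We have $\E_t\hat f_t^{\,t}=f_t(v_t)$ and $|\hat f_t^{\,t}|\le aM/\gamma$. Moreover,
\[
\E_t(\hat f_t^{\,t})^2\le\frac{|\cE|}{\gamma}\sum_{e\in\cE}f_t[e]^2\le\frac{a^2M}{\gamma}.
\]
Also $M\Lambda/\gamma=\xi^2/T\le\xi$. Freedman's inequality, with $b=2aM/\gamma$ and $V=a^2MT/\gamma$, bounds the deviation by $(\sqrt2+\frac43)a\xi\le3a\xi$.

(ii) Let $\lambda=\Lambda/(a\xi)$ and $l_t(x)=\hat f_{t,x}^{\,t}$. Then $\lambda|l_t(x)|\le\xi/T\le1$. The variable $Z_t=\lambda^2\langle q_t,l_t^2\rangle$ lies in $[0,1]$ and satisfies $\E_tZ_t\le\Lambda/T$. Hence $\E_te^{Z_t}\le e^{2\Lambda/T}$. By Markov's inequality, $\sum_tZ_t\le3\Lambda$ except with probability $e^{-\Lambda}$.

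On that event, the regret with respect to the estimated losses is at most $4\Lambda/\lambda=4a\xi$. Now apply (i) to each of the $N$ experts and to the polynomials $\sum_xq_t(x)f_{t,x}$. Passing to the true losses adds at most $6a\xi$.
\end{proof}

Let $E_{w,t}$, $H_{S,t}$ and $U_{S,t}$ denote the polynomials formed from the chains of round $t$.

\begin{proof}[Proof of Lemma~\ref{lem:epochs}]
Fix an outcome in $\mathcal G$, including the entire sequence $v_1,\dots,v_T$. The rest of the argument is deterministic. Put
\[
\|f\|_T^2=\sum_{t=1}^Tf(v_t)^2,\qquad\rho=1+m\sqrt{W_r},\qquad B^*=25A_0(\xi+W_r).
\]
Call a slate $b$ \emph{covered} by the current library if $\|X^b-P\|_T\le\rho$ for some $P\in\cP_{|b|}$.

Suppose that all the prefixes $b_1,\dots,b_\ell$ of $w=(i_1,\dots,i_\ell)$ are covered, by $P_1^*,\dots,P_\ell^*$. Let $b_0=\emptyset$ and $P_0^*=1$. The defects of this chain are
\[
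D_j^*=X_{i_j}(P^*_{j-1}-X^{b_{j-1}})+(X^{b_j}-P_j^*),
\]
so $\|D_j^*\|_T\le2\rho$. Its energy $E^*$ therefore satisfies
\begin{equation}\label{eq:covered}
\sum_{t=1}^TE^*(v_t)\le4n\rho^2\le2A_0(1+W_r).
\end{equation}

At a fixed $v$, the energy is a convex function of the numbers $P_1(v),\dots,P_\ell(v)$. Its $j$th partial derivative is the value of $G_j=2(X_{i_{j+1}}D_{j+1}-D_j)$, with the first term omitted when $j=\ell$. Adding a subscript $t$ for the chain of round $t$, we obtain
\[
E_{w,t}(v_t)-E^*(v_t)\le\sum_{j=1}^\ell\big((P_{j,t}-P_j^*)G_{j,t}\big)(v_t).
\]
Copy $(w,j)$ assigns the loss $QG_{j,t}$ to expert $Q$. This loss is linear in $Q$, and $P_j^*$ is a convex combination of experts. By Lemma~\ref{lem:hedge}(ii), the right side sums to at most $80nm^2\xi\le20A_0\xi$ over any initial segment of the epoch.

By~\eqref{eq:covered} and Lemma~\ref{lem:hedge}(i), the estimated energies of $w$ thus sum to at most
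\[
2A_0(1+W_r)+20A_0\xi+3A_0\xi\le B^*.
\]
So when $B\ge B^*$, a word that ends an epoch has an uncovered prefix.

Suppose that $J=nm$ epochs ended in this way with the same threshold $B\ge B^*$. Choose an uncovered prefix from each. Some $m$ of these prefixes have the same size. Each of them was uncovered at a time when the earlier ones were in the library. Their vectors $x_b$ contradict Lemma~\ref{lem:pigeon} with $\tau=T$ and $W=W_r$.

Hence a threshold $B\ge B^*$ is never doubled, and every threshold is below $2B^*$. The distinct thresholds form a geometric sequence of ratio $2$, and each is used at most $J$ times. Their total is at most $4JB^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q_t$ be the master's distribution. We have $\E_tv_t^{S_t}\le\gamma+\sum_Sq_t(S)v_t^S$. By Azuma--Hoeffding, except with probability $e^{-\Lambda}$,
\begin{equation}\label{eq:azuma}
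\sum_tv_t^{S_t}\le\gamma T+\sqrt{T\Lambda}+\sum_t\sum_Sq_t(S)v_t^S .
\end{equation}

An epoch can start in at most $T$ rounds. There are at most $nK^n$ words of length at most $n$. There are at most $n^2K^n$ copies $(w,j)$, each with at most $2\beta$ experts. So the probability that $\mathcal G$ or~\eqref{eq:azuma} fails is at most
\[
e^{-\Lambda}\Big(1+T\big[2nK^n+2K^k+3+n^2K^n(4\beta+3)\big]\Big)\le4k^2\beta K^kTe^{-\Lambda}=\delta .
\]
Assume that both hold.

Consider an epoch $I$ with threshold $B\ge A_0\xi$. Before its last round, no sum of estimated energies exceeded $B$. The true energy in the last round is at most $A_0$. Thus every $w$ satisfies
\[
\sum_{t\in I}E_{w,t}(v_t)\le B+3A_0\xi+A_0\le5B .
\]

Let $S^*$ be a best word of length $k$ in hindsight. Then $\sum_{t\in I}H_{S^*,t}(v_t)\le5kB$. Also $10A\xi\le15mk^3B$. Both sides of~\eqref{eq:sandwich} and Lemma~\ref{lem:hedge}(ii) now give
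\begin{align*}
\sum_{t\in I}\sum_Sq_t(S)v_t^S
&\le\sum_{t\in I}\sum_Sq_t(S)U_{S,t}(v_t)\\
&\le\sum_{t\in I}U_{S^*,t}(v_t)+10A\xi
\le\sum_{t\in I}v_t^{S^*}+25mk^3B .
\end{align*}

Sum over the epochs, and use Lemma~\ref{lem:epochs} and $mk^3A_0=\frac23A$. With~\eqref{eq:azuma}, this yields
\[
R_T\le\gamma T+\sqrt{T\Lambda}+1700AJ(\xi+W_r)=O(\gamma T+AJW_r).
\]
Finally, $AJ=O(k^5m^4)$, $M=O(Kk^6m^3)$, $\Lambda=\tilde O(k)$ and $m=\tilde O(r)$. Hence $\gamma T=\tilde O(k^{17/3}r^{11/3}K^{1/3}T^{2/3})$, which gives the stated bound. The running time follows from Lemma~\ref{lem:expand}(ii).
\end{proof}

\section{Proofs for the stochastic model}
\begin{proof}[Proof of Lemma~\ref{lem:offline}]
Start with an empty library and make at most $J$ passes. In each pass, play every $e\in\cE$ a further $\lceil\eta^{-2}\log(2JM/\delta)\rceil$ times. Let $\hat L(e)$ be its empirical loss in this pass, and extend $\hat L$ linearly to testable polynomials. If every word of length at most $n$ has a chain with $\hat L(E_w)\le2A_0\eta$, return those chains. Otherwise add the prefixes of one offending word to the library. If the $J$th pass fails, return arbitrary chains.

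By Hoeffding's inequality, all the estimates in all the passes are $\eta$-accurate with probability at least $1-\delta$. On this event $|\hat L(E_w)-L(E_w)|\le A_0\eta$ for every chain. So a successful pass has the required property, and it remains to show that some pass succeeds.

Call $b$ covered if $L((X^b-P)^2)\le\eta$ for some $P\in\cP_{|b|}$. As in~\eqref{eq:covered}, a word whose prefixes are all covered has a chain with $L(E_w)\le4n\eta\le A_0\eta$. Thus each offending word has an uncovered prefix.

If $J$ passes failed, some $m$ of these prefixes would have the same size. Apply Lemma~\ref{lem:pigeon}, with $\tau=1/\eta$ and $W=0$, to their vectors $(\sqrt{p_z/\eta}\,c_z^b)_z\in\R^r$. It shows that one of them was covered by the earlier ones, a contradiction.

The number of trials is at most $JM\lceil\eta^{-2}\log(2JM/\delta)\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
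By Lemmas~\ref{lem:expand} and~\ref{lem:offline}, every word of length $k$ satisfies
\[
|L(S)-\hat L(F_{S,1})|\le mk^2\cdot3kA_0\eta+A\eta=3A\eta .
\]
Choose $\eta=\epsilon/\poly(r,k,\log(2/\epsilon))$ so that $6A\eta\le\epsilon$. Return a minimizer of $\hat L(F_{S,1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
Apply Lemma~\ref{lem:offline} with $\delta=1/T$. Its failure contributes at most $1$ to the regret. On success, $L(H_S)\le3kA_0\eta$ for every word $S$ of length $k$. Since $H_S\ge0$, each population satisfies $H_S(c_z)\le3kA_0\eta/p$. Lemma~\ref{lem:expand}(i) with $q=3$ gives
\[
|L(S)-L(F_{S,3})|\le mk^4L(H_S^2)\le\frac{9mk^6A_0^2\eta^2}{p}=:\zeta .
\]

Now $L(F_{S,3})=\sum_eF_{S,3}[e]L(e)$ is a linear function of the known coefficient vector of $F_{S,3}$. By Lemma~\ref{lem:expand}(iii), these vectors lie in dimension $D\le\beta^5(K+1)^3$.

Run phased elimination on the $K^k$ words for the remaining rounds. Charging one unit of regret for each initial trial, we get
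\[
\bar R_T=\tilde O\Big(\poly(r,k)\Big(\frac K{\eta^2}+K^{3/2}\sqrt T+\frac{K^{3/2}\eta^2T}{p}\Big)\Big).
\]
Take $\eta^2=K^{-1/4}\sqrt{p/T}$.
\end{proof}

\section{Proofs of the lower bounds}
Choose disjoint groups of items $G_1,\dots,G_d$, each of size $g$, and one further \emph{filler} item. Any coordinate of a user that we do not specify equals $1$. Let $0<\omega\le1/(32k)$. Every instance contains the following $d+1$ populations:
\begin{itemize}
\item for each $j$, a population of share $1/(2d)$ with $v=0$ on $G_j$;
\item a population of share $1/2-\omega$ with $v=1-1/(2k)$ on the filler.
\end{itemize}
The remaining share $\omega$ belongs to \emph{hidden} populations. Call a slate \emph{good} if it consists of one item from each group and $k-d$ fillers.

We claim that any other slate has loss at least $1/(32k)$ above that of every good slate. First consider only the $d+1$ common populations.
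\begin{itemize}
\item A slate that misses $h\ge1$ groups has at most $k-d+h$ fillers. Its excess loss is at least $h/(2d)-h/(4k)\ge1/(4k)$.
\item A slate that meets every group but is not good has at most $k-d-1$ fillers. Since $(1-\frac1{2k})^k\ge\frac12$, its excess loss is at least $\frac14\cdot\frac12\cdot\frac1{2k}=\frac1{16k}$.
\end{itemize}
The hidden populations change any difference of losses by at most $\omega$. This proves the claim.

We will define a null instance $L_0$ and an instance $L_\theta$ for each $\theta\in G_1\times\dots\times G_d$. Let $S_\theta$ be the good slate that contains the items of $\theta$. The instances will have two properties.
\begin{enumerate}
\item[(a)] On good slates, $L_0$ is constant and $L_\theta(S)=L_0(S)-\epsilon\mathbf 1\{S=S_\theta\}$.
\item[(b)] For all slates, $|L_\theta(S)-L_0(S)|\le\sigma$. The difference is zero if $S$ contains no item of $\theta$.
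\end{enumerate}

\begin{lemma}\label{lem:lb}
Suppose (a) and (b) hold and $\epsilon^2T\le g^d/(256k)$. Then every algorithm has
\[
\bar R_T\ge\min\Big\{\frac{\epsilon T}2,\ \frac g{8192k^3\sigma^2}\Big\}
\]
on one of these instances.
\end{lemma}
\begin{proof}
Let $R$ be the regret on the null instance, and assume $R\le g/(8192k^3\sigma^2)$. Under the null, the expected number of plays of slates that are not good is at most $32kR$.

If $L_\theta(S)\ne L_0(S)$, then $S$ contains a group item, so $\frac18\le L_\theta(S)\le1-\frac1{2k}$. The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. It is therefore at most $16k(L_0(S)-L_\theta(S))^2$.

Draw $\theta$ uniformly. A fixed slate contains an item of $\theta$ with probability at most $k/g$. A fixed good slate equals $S_\theta$ with probability $g^{-d}$. The chain rule for the laws $\mathbb P_0$ and $\mathbb P_\theta$ of the whole interaction gives
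\[
\operatorname*{avg}_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le16k\Big(\frac{\epsilon^2T}{g^d}+32kR\cdot\frac kg\,\sigma^2\Big)\le\frac18 .
\]

Let $N_\theta$ count the plays of $S_\theta$. By the inequalities of Pinsker and Jensen,
\[
\operatorname*{avg}_\theta\E_\theta N_\theta\le Tg^{-d}+T/4\le T/2 .
\]
In instance $\theta$, every other slate has gap at least $\epsilon$. So some instance has regret at least $\epsilon T/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Use $d$ hidden populations, each of share $\epsilon$. In the null instance, the $j$th of them has $v=0$ on $G_1\cup\dots\cup G_{j-1}$. In instance $\theta$, modify it by setting $v=1$ on $\theta_1,\dots,\theta_{j-1}$ and $v=0$ on $\theta_j$.

Consider a good slate with group items $i_1,\dots,i_d$. Under the null, only the first hidden population fails to click. Under $\theta$, the $j$th fails to click exactly when $j$ is the first index with $i_j\ne\theta_j$. This gives (a). Property (b) holds with $\sigma=k\epsilon$. Take
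\[
\epsilon=\min\Big\{\frac1{32k^2},\ \Big(\frac g{k^5T}\Big)^{1/3},\ \Big(\frac{g^d}{256kT}\Big)^{1/2}\Big\}.
\]
Then $\omega=d\epsilon\le1/(32k)$, and Lemma~\ref{lem:lb} gives $\bar R_T\ge\epsilon T/8192$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Split $\omega=1/(32k)$ equally among the $2^{d-1}$ sign vectors $s\in\{\pm1\}^d$ with $\prod_js_j=-1$. In the null instance, every hidden population has $v=\frac12$ on all group items. In instance $\theta$, population $s$ instead has $v(\theta_j)=(1+as_j)/2$ for each $j$, where $0<a\le1$.

The product of the signs over a nonempty proper subset of $[d]$ has mean zero. So (a) holds with $\epsilon=\omega(a/2)^d$.

For an arbitrary slate, regard the mean loss of the hidden populations as a function of $a\in[0,1]$. Its derivative at $0$ vanishes, since each $s_j$ has mean zero. It is an average of products of at most $k$ affine factors, each with values in $[0,1]$ and slope at most $\frac12$ in absolute value. Its second derivative is therefore at most $k^2/4$ in absolute value. Hence (b) holds with
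\[
\sigma=ka^2=4k(\epsilon/\omega)^{2/d}.
\]
Choose $a$ so that
\[
\epsilon=\min\Big\{\omega2^{-d},\ \Big(\frac gT\Big)^{d/(d+4)},\ \Big(\frac{g^d}{256kT}\Big)^{1/2}\Big\}.
\]
Then $g\epsilon^{-4/d}\ge\epsilon T$. By Lemma~\ref{lem:lb}, the regret is at least $\epsilon T$ times a positive constant depending only on $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:norepeat}]
Use the last construction with $d=2$ and $a=1$, so that $\epsilon=1/(128k)$. A slate of distinct items has its null loss unless it contains both $\theta_1$ and $\theta_2$. For a fixed slate and a uniform $\theta$, this happens with probability at most $k^2/g^2$.

Couple the runs under $L_0$ and $L_\theta$ until such a slate is first played. With probability at least $1-Tk^2/g^2\ge\frac12$, none is ever played. In that case every round costs at least $\epsilon$.
\end{proof}

\end{document}
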